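# Sharp Continuity of the Causal MMSE in Discrete-Time Gaussian Channels Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—In continuous time, Duncan's theorem prevents the causal minimum mean-square error (MMSE) from jumping as the signal-to-noise ratio (SNR) varies. In discrete time that identity becomes a sandwich inequality, which leaves room for a jump. We show that no jump occurs in an additive white Gaussian channel of fixed dimension $m$ without feedback, and we find the sharp modulus of continuity. Multiply the SNR by $1+\delta$. Over all horizons and all square-integrable inputs, the largest decrease of the time-averaged causal MMSE, in units of the noise variance, is
$$(1+o(1))\,\frac{2m}{\pi^2}\,\delta\log\frac1\delta\Big(\log\log\frac1\delta\Big)^2,\qquad \delta\to0 .$$
For amplitude-limited inputs, we also characterize the causal MMSE, prediction MMSE and total information that one input can approach at two SNRs. The continuity bound extends to linear control loops with non-Gaussian commands. It fails for some nonlinear controllers, and it fails for the prediction MMSE under a power constraint alone.

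## I. Introduction

The I-MMSE relationships express limits of control and filtering through the information carried by a Gaussian channel. In continuous time, total information equals the causal MMSE multiplied by half the SNR, with or without feedback [1], [2]. Without feedback, its derivative in the SNR is half the non-causal MMSE. The causal error is therefore the average of the non-causal error over all lower SNRs [3].

This has a consequence for threshold effects. The MMSE of a fixed random vector is smooth in the SNR [5], but the smoothness is not uniform in the length of the vector. For long capacity-achieving codes, the non-causal MMSE per symbol falls abruptly to zero at a critical SNR [6], [7]. A continuous-time causal filter cannot behave in this way, because averaging removes the jump.

In discrete time the argument is unavailable. Total information only lies between the causal and prediction MMSEs, each multiplied by half the SNR. Guo, Shamai and Verdú [3, Theorem 9] showed this without feedback. Wan, Li, Hovakimyan and Voulgaris [4] extended it to feedback channels and used it to study control and filtering limits. They obtain lower bounds on the causal MMSE when an explicit relation ties it to the prediction MMSE, as in the Kalman filter. For a general nonlinear plant, the two sides of the sandwich can be far apart. We therefore ask: *can the discrete-time causal MMSE jump inside the sandwich, and if not, how fast can it move?*

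We know of no earlier horizon-independent answer. Three lines of work are closest to our method.

Rebeschini and van Handel [8] use entropy arguments to study filter stability, and find phase transitions when the observations are infinite-dimensional.

Gossner and Tomala [9] characterize, by an entropy constraint, the empirical distributions of the predictions of two observers of a finite-valued process. One of their observers sees the process without noise. Our Theorem 2.5 is an analogue in which both observers see it in Gaussian noise.

In empirical Bayes theory, Jiang and Zhang [10] and Chen and Wu [11] bound an excess mean-square error by a distance between Gaussian mixtures. The factor $\log(1/\epsilon)(\log\log(1/\epsilon))^2$ already occurs as an upper bound in [11, Theorem 3], for scalar sub-Gaussian priors. We need a mutual-information version with no tail condition and with the exact constant, which we prove as Lemma 2.2.

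The contributions are as follows.

(C1) For amplitude-limited inputs without feedback, we give a single-letter description of the performance that can be approached at two SNRs (Theorem 2.5). Apart from the better observer knowing more about the current symbol, the only constraint is that total information does not decrease.

(C2) For square-integrable inputs of fixed dimension without feedback, we find the asymptotic modulus of continuity of the causal MMSE, including its constant and its dependence on the power (Theorem 2.6). The modulus is the same for stationary ergodic inputs. The steady-state error of a stationary input is always continuous, but need not be Lipschitz (Corollary 4.1).

(C3) We show that the bound holds in linear loops with arbitrary square-integrable commands, whereas a nonlinear controller can produce a jump (Propositions 3.1 and 3.2). Without feedback, the prediction MMSE is locally Lipschitz under an amplitude constraint, but has no uniform modulus under a power constraint (Proposition 4.2).

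Section II treats the channel. Sections III and IV apply the results to control and filtering systems, and Section V concludes. The appendices prove Lemma 2.2.

*Notations*: $X_0^n=(X_0,\dots,X_n)$. The Euclidean norm is $|\cdot|$, the first coordinate vector is $e_1$, and $\mathrm i=\sqrt{-1}$. Logarithms are natural, and $\mathbb H$ is Shannon entropy. We write $\mathrm{mmse}(Z|H)=\mathbb E|Z-\mathbb E[Z|H]|^2$ and
$$\Lambda(x)=x\log\frac1x\Big(\log\log\frac1x\Big)^2 .$$
Auxiliary variables take values in standard Borel spaces. The dimension $m$ is fixed in all asymptotic statements.

## II. Preliminaries and Problem Formulation

We first measure the value of side information in one channel use. We then treat past observations as side information about the current symbol.

### A. Information and Estimation

**Definition 2.1.** Let $Z\in\mathbb R^m$ be square integrable and let $H$ be side information. Put $Y^s=Z+s^{-1/2}V$, where $s>0$ and $V\sim\mathcal N(0,I_m)$ is independent of $(Z,H)$. The performance triple is
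$$\mathsf v_s(H)=\big(\mathrm{mmse}(Z|Y^s,H),\ I(Z;Y^s|H),\ \mathrm{mmse}(Z|H)\big).$$

We use the I-MMSE formula [3] and the formula for the derivative of the MMSE [5], [12]:
$$\frac{d}{ds}I(Z;Y^s|H)=\frac12\,\mathrm{mmse}(Z|Y^s,H),\tag{1}$$
$$-\frac{d}{ds}\mathrm{mmse}(Z|Y^s,H)=\mathbb E\operatorname{tr}\big[\mathrm{Cov}(Z|Y^s,H)^2\big]\le\frac{m(m+2)}{s^2}.\tag{2}$$
The inequality follows from $\operatorname{tr}\mathrm{Cov}(Z|Y^s,H)\le s^{-1}\mathbb E[|V|^2\,|\,Y^s,H]$ and $\mathbb E|V|^4=m(m+2)$. For side information $(Q,G)$, the chain rule gives
$$I(Z;Y^s|Q)-I(Z;Y^s|Q,G)=I(G;Y^s|Q).\tag{3}$$

With $Y=Y^1$, define
$$\Psi(\epsilon)=\sup\big\{\mathrm{mmse}(Z|Y,Q)-\mathrm{mmse}(Z|Y,Q,G):\ I(G;Y|Q)\le\epsilon\big\},$$
where the supremum is over all laws of $(Q,G,Z)$ with $Z$ square integrable.

**Lemma 2.2.**

(i) As $\epsilon\to0$, $\Psi(\epsilon)\le(1+o(1))\,4\pi^{-2}\Lambda(\epsilon)$.

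(ii) Fix $\kappa\in(0,1/4)$. For every sufficiently small $\epsilon$, there are a finite-valued pair $(G,Z)$ and $\beta\in(0,1)$ such that $\beta I(G;Y)\le\epsilon$ and
$$\beta\,[\mathrm{mmse}(Z|Y)-\mathrm{mmse}(Z|Y,G)]\ge(1-3\kappa)^4\,4\pi^{-2}\Lambda(\epsilon).$$
Moreover, $\beta(1+\mathbb E|Z|^2)\to0$ as $\epsilon\to0$.

**Proof.** See Appendices A and B. ∎

In particular, the middle entry of a performance triple controls the other entries.

**Lemma 2.3.** Let $Q$ be a function of $H$, and suppose that $I(Z;Y^s|Q)-I(Z;Y^s|H)\le\epsilon$. Then
$$0\le\mathrm{mmse}(Z|Y^s,Q)-\mathrm{mmse}(Z|Y^s,H)\le\Psi(\epsilon)/s .$$
If also $|Z|\le a$, then
$$0\le\mathrm{mmse}(Z|Q)-\mathrm{mmse}(Z|H)\le2(a^2+1/s)\,\epsilon .$$

**Proof.** By (3), $I(H;Y^s|Q)\le\epsilon$. The first claim is the definition of $\Psi$, applied to $\sqrt s\,Z$.

For the second, put $v=a^2+1/s$ and $d=\mathbb E[Z|H]-\mathbb E[Z|Q]$. Hoeffding's lemma gives
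$$\log\mathbb E\big[e^{\theta\cdot(Y^s-\mathbb E[Z|Q])}\,\big|\,Q\big]\le v|\theta|^2/2 .$$
The variational formula for relative entropy, with $\theta=d/v$, yields $D(P_{Y^s|H}\|P_{Y^s|Q})\ge|d|^2/(2v)$. Take expectations, and note that $\mathbb E|d|^2$ is the difference of the two MMSEs. ∎

### B. Discrete-Time Gaussian Channel at Two SNRs

Consider the channel
$$Y_i=Z_i+s^{-1/2}V_i,\qquad i=0,\dots,n,\tag{4}$$
with independent $V_i\sim\mathcal N(0,I_m)$, under the following assumption.

(A1) The input $Z_0^n$ is square integrable and independent of $V_0^n$, and its law does not depend on $s$.

Let $\mathsf P(s)$, $\mathsf C(s)$ and $\mathsf N(s)$ be the time averages of the prediction, causal and non-causal errors
$$\mathrm{mmse}(Z_i|Y_0^{i-1}),\qquad\mathrm{mmse}(Z_i|Y_0^{i}),\qquad\mathrm{mmse}(Z_i|Y_0^{n}).$$
Let $\mathsf I(s)=I(Z_0^n;Y_0^n)/(n+1)$, and let $\mathsf S$ be the time average of $\mathbb E|Z_i|^2$. The sandwich of [3], [4] reads $s\mathsf C/2\le\mathsf I\le s\mathsf P/2$. Applying (1) to the whole vector gives $\mathsf I'=\mathsf N/2$.

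Let $T$ be uniform on $\{0,\dots,n\}$ and independent of everything else. Since $I(Z_0^n;Y_0^n)=\sum_iI(Z_i;Y_i|Y_0^{i-1})$, the choice $Z=Z_T$ gives
$$(\mathsf C,\mathsf I,\mathsf P)(s)=\mathsf v_s(T,Y_0^{T-1}).\tag{5}$$

**Proposition 2.4.** Assume (A1) and let $0<s<s'$. For $Z=Z_T$, there is side information $(Q,G)$ such that
$$(\mathsf C,\mathsf I,\mathsf P)(s)=\mathsf v_s(Q),\qquad(\mathsf C,\mathsf I,\mathsf P)(s')=\mathsf v_{s'}(Q,G),$$
and
$$I(G;Y^s|Q)\le\frac12\int_s^{s'}[\mathsf C(s)-\mathsf N(t)]\,dt.\tag{6}$$

**Proof.** Generate the outputs $Y_i$ at SNR $s$ by adding independent noise to the outputs $Y_i'$ at SNR $s'$. Put $Q=(T,Y_0^{T-1})$ and $G=(Y_0',\dots,Y_{T-1}')$. The law of $Z_T$ given $(Q,G)$ equals its law given $(T,G)$, so (5) gives both identities.

By (3),
$$I(G;Y^s|Q)=\big[I(Z;Y^{s'}|Q,G)-I(Z;Y^s|Q,G)\big]-\big[\mathsf I(s')-\mathsf I(s)\big].$$
Apply (1) to both brackets, and use $\mathrm{mmse}(Z|Y^t,Q,G)\le\mathsf C(s)$ for $t\ge s$. ∎

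Thus a slightly cleaner past carries little extra information about the next output on average, however long that past is. The next theorem shows that this description loses nothing.

**Theorem 2.5.** Fix $a>0$ and $0<s<s'$. Let $\mathcal R\subset\mathbb R^7$ be the closure of the set of vectors
$$\big((\mathsf C,\mathsf I,\mathsf P)(s),\ (\mathsf C,\mathsf I,\mathsf P)(s'),\ \mathsf S\big)$$
over all horizons and all inputs satisfying (A1) and $|Z_i|\le a$. Then $\mathcal R$ is the closure of the set of vectors
$$\big(\mathsf v_s(Q),\ \mathsf v_{s'}(Q,G),\ \mathbb E|Z|^2\big)$$
over all $(Q,G,Z)$ with $|Z|\le a$ and
$$I(Z;Y^s|Q)\le I(Z;Y^{s'}|Q,G).\tag{7}$$

**Proof.** One inclusion follows from Proposition 2.4 and $\mathsf I(s)\le\mathsf I(s')$.

For the other, note that $\mathcal R$ is convex, because independent inputs can be concatenated. Denote the left and right sides of (7) by $I_1$ and $I_2$. We may assume $I_1<I_2$. Indeed, on an independent event of small probability recorded in $Q$, replace $Z$ by an equiprobable $\pm ae_1$ and make $G$ constant. By (1), this makes (7) strict.

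*Step 1: the input.* Fix $r\in(I_1,I_2)$ and integers $b,\ell\ge1$, and put $N=\lceil e^{\ell r}\rceil$. Draw a random codebook $\mathcal B$ with $b$ blocks of length $\ell$. For each block $j=1,\dots,b$:

- draw a string $\mathbf Q_j$ from $P_Q^{\otimes\ell}$;
- for each $u_0^{j-1}\in\{1,\dots,N\}^j$, draw $\mathbf G_j(u_0^{j-1})$ letter by letter from $P_{G|Q}$, given $\mathbf Q_j$;
- for each $u_0^j$, draw $\mathbf Z_j(u_0^j)$ letter by letter from $P_{Z|Q,G}$, given $\mathbf Q_j$ and $\mathbf G_j(u_0^{j-1})$.

All draws use independent randomness. Let $M=M_0^b$ consist of independent uniform messages in $\{1,\dots,N\}$, and transmit $\mathbf Z_j(M_0^j)$ in block $j$.

Strings written without arguments are those selected by $M$. Their letters $(Q_t,G_t,Z_t)$ are independent copies of $(Q,G,Z)$. Let $T$ be uniform over the $b\ell$ times, and put $H=(T,\mathcal B,Y_0^{T-1})$, using the outputs at the SNR under discussion. By (5) and convexity,
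$$\big(\mathsf v_s(H),\ \mathsf v_{s'}(H),\ \mathbb E|Z|^2\big)\in\mathcal R,$$
where the triples refer to $Z_T$. Below, $p$ denotes conditional densities, and $\ell\to\infty$ with $b$ and $r$ fixed.

*Step 2: the lower SNR.* We use soft covering [13], through the Jensen argument of [14]. We have
$$b\ell I_1-I(M;\mathbf Y|\mathcal B)=\mathbb E\log\frac{p(\mathbf Y|\mathcal B)}{p(\mathbf Y|\mathbf Q)}.\tag{8}$$
The numerator is an average over message sequences $u$. Condition on $M$, the selected strings and $\mathbf Y$, and average over the rest of the codebook.

Sequences with $u_0\ne M_0$ contribute at most $1$ to the expected ratio. A sequence that first differs from $M$ at index $j\ge1$ shares $\mathbf Z_1,\dots,\mathbf Z_{j-1}$ and $\mathbf G_j$ with the selected path, and its later strings are fresh. Such sequences form a fraction at most $N^{-j}$ of all sequences. They contribute at most $e^{\Gamma_j}$, where
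$$\Gamma_j=-j\log N+\sum_{l=1}^{j-1}\log\frac{p(\mathbf Y_l|\mathbf Z_l)}{p(\mathbf Y_l|\mathbf Q_l)}+\log\frac{p(\mathbf Y_j|\mathbf Q_j,\mathbf G_j)}{p(\mathbf Y_j|\mathbf Q_j)} .$$
The sequence $u=M$ corresponds to $j=b+1$, with the last term omitted.

The information densities are integrable, and $I(G;Y^s|Q)\le I_1$. By the law of large numbers, $\Gamma_j/\ell$ converges in $L^1$ to a constant at most $j(I_1-r)<0$. Jensen's inequality now bounds (8) by
$$\mathbb E\log\Big(1+\sum_{j=1}^{b+1}e^{\Gamma_j}\Big)\le\log(b+2)+\sum_{j=1}^{b+1}\mathbb E\max(\Gamma_j,0)=o(\ell).$$
Hence $I(Z_T;Y_T|H)\to I_1$. Since $Q_T$ is a function of $H$, Lemma 2.3 gives $\mathsf v_s(H)\to\mathsf v_s(Q)$.

*Step 3: the higher SNR.* Bayes' rule and the same Jensen argument give
$$\mathbb H(M_j|M_0^{j-1},\mathbf Y_j,\mathcal B)\le\mathbb E\log\Big(1+N\,\frac{p(\mathbf Y_j|\mathbf Q_j,\mathbf G_j)}{p(\mathbf Y_j|\mathbf Z_j)}\Big)=o(\ell),$$
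because $r<I_2$. Let $J$ be the block containing $T$, and put $H^+=(H,M_0^{J-1})$. Given $(\mathcal B,M_0^{j-1})$, the outputs of earlier blocks are independent of $(M_j,\mathbf Y_j)$. Therefore
$$I(Z_T;Y_T|H^+)=\frac1{b\ell}\sum_{j=1}^bI(M_j;\mathbf Y_j|M_0^{j-1},\mathcal B)=r+o(1).$$
On the other hand,
$$I(Z_T;Y_T|H)\le\frac{(b+1)\log N}{b\ell},\qquad I(Z_T;Y_T|Q_T,G_T)=I_2 .$$

Both $H$ and $(Q_T,G_T)$ are functions of $H^+$. Apply Lemma 2.3 twice, with information gaps $r/b+o(1)$ and $I_2-r+o(1)$. As $\ell\to\infty$, then $b\to\infty$, and then $r\uparrow I_2$, the triple $\mathsf v_{s'}(H)$ approaches $\mathsf v_{s'}(Q,G)$. ∎

In this construction, earlier messages act as a key that selects the law of the next symbols. The better observer can use the key and the other cannot, even when the two SNRs are very close.

### C. Sensitivity of the Causal MMSE

For $\rho\in(0,\infty]$, define
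$$\Omega_m(\delta,\rho)=\sup\ s\,\big[\mathsf C(s)-\mathsf C((1+\delta)s)\big].$$
The supremum is over all horizons and all inputs satisfying (A1) and $s\mathsf S\le m\rho$. By scaling, it does not depend on $s$. We read $\rho/(1+\rho)$ as $1$ when $\rho=\infty$.

**Theorem 2.6.** For all $\delta>0$ and $\rho\in(0,\infty]$,
$$\Omega_m(\delta,\rho)\le\Psi\Big(\frac{m\delta}{2}\,\frac{\rho}{1+\rho}\Big)+m(m+2)\,\delta.\tag{9}$$
For fixed $m$ and $\rho$, as $\delta\to0$,
$$\Omega_m(\delta,\rho)=(1+o(1))\,\frac{2m}{\pi^2}\,\frac{\rho}{1+\rho}\;\delta\log\frac1\delta\Big(\log\log\frac1\delta\Big)^2.\tag{10}$$

**Proof.** Take $s=1$ and $s'=1+\delta$.

*Upper bound.* The estimator $\rho Y_i/(1+\rho)$ shows that $\mathsf C(1)\le m\rho/(1+\rho)$. With $(Q,G,Z)$ from Proposition 2.4,
$$\begin{aligned}\mathsf C(1)-\mathsf C(s')={}&\big[\mathrm{mmse}(Z|Y^1,Q)-\mathrm{mmse}(Z|Y^1,Q,G)\big]\\&+\big[\mathrm{mmse}(Z|Y^1,Q,G)-\mathrm{mmse}(Z|Y^{s'},Q,G)\big].\end{aligned}$$
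By (6), the first bracket is at most $\Psi(\delta\mathsf C(1)/2)$. By (2), the second is at most $m(m+2)\delta$. This proves (9). Since $\Lambda(c\delta)\sim c\Lambda(\delta)$ for fixed $c>0$, Lemma 2.2(i) gives the upper bound in (10).

*Lower bound.* Fix $\kappa\in(0,1/4)$. Choose a bounded vector $Z^\circ$ such that
$$\mathbb E|Z^\circ|^2<m\rho,\qquad \mu:=\mathrm{mmse}(Z^\circ|Z^\circ+V)\ge(1-\kappa)\frac{m\rho}{1+\rho}.$$
To obtain it, take $\mathcal N(0,\rho'I_m)$ with $\rho'<\rho$ large enough, and condition on a large ball. Revealing the indicator of the ball changes the MMSE by $o(1)$, by Lemma 2.3. The complement of the ball contributes at most $m$ times its probability.

Put $\epsilon=(1-\kappa)\delta\mu/2$, and take $\beta$ from Lemma 2.2(ii). Let $Q$ be Bernoulli with parameter $\beta$. When $Q=1$, use the pair $(G,Z)$ of that lemma. When $Q=0$, let $Z=Z^\circ$ and let $G$ be constant. By (1)–(3),
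$$I(Z;Y^{s'}|Q,G)-I(Z;Y^1|Q)\ge(1-\beta)\Big(\frac{\delta\mu}2-O(\delta^2)\Big)-\epsilon>0$$
for small $\delta$. Also $\mathbb E|Z|^2<m\rho$ for small $\delta$, and $Z$ is bounded for each $\delta$. Theorem 2.5 therefore gives
$$\Omega_m(\delta,\rho)\ge\mathrm{mmse}(Z|Y^1,Q)-\mathrm{mmse}(Z|Y^{s'},Q,G)\ge(1-3\kappa)^4\,4\pi^{-2}\Lambda(\epsilon).$$
Divide by $\Lambda(\delta)$, let $\delta\to0$, and then let $\kappa\to0$. ∎

Theorem 2.6 says that the causal MMSE curves of all inputs and horizons form an equicontinuous family on $(0,\infty)$. It also shows that the uniform local Lipschitz bound of continuous time is lost. The dimension must be fixed: a whole codeword placed in one vector symbol has the jump of the non-causal MMSE.

## III. Discrete-Time Control Trade-offs

The sandwich of [4] has the same form with and without feedback, but continuity depends on the kind of feedback. Consider the control channel
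$$E_i=U_i+s^{-1/2}W_i,\tag{11}$$
with independent $W_i\sim\mathcal N(0,I_m)$. Neither the plant nor the controller depends on $s$. Let $\mathsf C_U(s)$ be the time average of $\mathrm{mmse}(U_i|E_0^i)$.

### A. Control Trade-offs in Linear Systems

Let $X_i$ be the joint state of the plant and controller, with
$$X_{i+1}=A_iX_i+B_iE_i,\qquad U_i=K_iX_i+C_i.\tag{12}$$

**Proposition 3.1.** Let the matrices in (12) be deterministic. Let the initial state and commands $(X_0,C_0^n)$ have any fixed square-integrable law and be independent of the noise. Then
$$0\le s\,\big[\mathsf C_U(s)-\mathsf C_U((1+\delta)s)\big]\le\Omega_m(\delta,\infty).$$

**Proof.** Solving (12) gives
$$U_i=Z_i+\sum_{j<i}D_{ij}E_j,\qquad Z_i=K_iA_{i-1}\cdots A_0X_0+C_i,$$
with deterministic matrices $D_{ij}$. Put $Y_i=E_i-\sum_{j<i}D_{ij}E_j=Z_i+s^{-1/2}W_i$. This transformation is causal and causally invertible. Hence $\mathrm{mmse}(U_i|E_0^i)=\mathrm{mmse}(Z_i|Y_0^i)$, and $Z_0^n$ satisfies (A1). ∎

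For an unstable plant, the power of $Z_i$ can grow exponentially. The case $\rho=\infty$ of Theorem 2.6 is thus needed even when the closed loop is stable.

### B. Control Trade-offs in Nonlinear Systems

**Proposition 3.2.** Consider the scalar plant $X_{i+1}=AX_i+E_i$, with $X_0=0$ and any real $A$. Let the commands $C_i$ be independent standard Gaussian variables, independent of the noise. There is a causal controller for which $\sup_i\mathbb EX_i^2<\infty$ at every $s>0$, and
$$\lim_{i\to\infty}\mathrm{mmse}(U_i|E_0^i)=\begin{cases}0,&s<1,\\1/(1+s),&s>1.\end{cases}$$

**Proof.** Take
$$U_i=-AX_i+\xi_iC_i,\qquad\xi_i=\mathbf 1\Big\{\sum_{j<i}(X_{j+1}-\xi_jC_j)^2<i\Big\}.$$
Then $X_{i+1}=\xi_iC_i+s^{-1/2}W_i$, so $\mathbb EX_i^2\le1+1/s$. The sum defining $\xi_i$ equals $s^{-1}\sum_{j<i}W_j^2$. Thus $q_i=\mathbb P(\xi_i=1)$ tends to $0$ for $s<1$ and to $1$ for $s>1$.

The records $E_0^i$ and $X_1^{i+1}$ determine each other, so the problem is to estimate $\xi_iC_i$. Revealing $\xi_i$ gives a lower bound, and linear estimation from $X_{i+1}$ gives an upper bound:
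$$\frac{q_i}{1+s}\le\mathrm{mmse}(U_i|E_0^i)\le\frac{q_i}{1+sq_i}.$$
The claim follows. ∎

This controller learns the noise level and changes the input law in response. The observer at one SNR is then no longer a degraded version of the observer at another.

## IV. Discrete-Time Filtering Limits

The general filtering system of [4] is
$$X_{i+1}=f_i(X_i)+b_i(X_i)W_i,\qquad Z_i=h_i(X_i),$$
observed through (4), with $(X_0,W)$ independent of $V$. It satisfies (A1) whenever each $Z_i$ is square integrable. Conversely, every finite-horizon input arises in this way, by storing it in $X_0$. Theorem 2.6 is therefore sharp over such plants when the state dimension is unrestricted.

### A. Filtering Limits in Stationary Systems

For a stationary input, define the steady-state error at lag $d\ge0$ by
$$\mathsf e_d(s)=\lim_{i\to\infty}\mathrm{mmse}(Z_i|Y_0^{i+d}).$$
The limit exists by monotonicity, and $\mathsf e_0$ is the steady-state causal MMSE.

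**Corollary 4.1.** Consider stationary inputs satisfying (A1).

(i) Every $\mathsf e_d$ is continuous on $(0,\infty)$, and
$$s\,[\mathsf e_d(s)-\mathsf e_d((1+\delta)s)]\le\Omega_{m(d+1)}(\delta,\infty).$$

(ii) The supremum of $s[\mathsf e_0(s)-\mathsf e_0((1+\delta)s)]$ over stationary ergodic inputs with $s\mathbb E|Z_0|^2\le m\rho$ equals $\Omega_m(\delta,\rho)$.

(iii) For some stationary input of finite power, $\mathsf e_0$ is not Lipschitz at $s=1$.

**Proof.** (i) Group the input into vectors of $d+1$ consecutive symbols. The steady-state causal MMSE of the grouped input is $\mathsf e_0+\dots+\mathsf e_d$, and each term is nonincreasing in $s$. Apply Theorem 2.6 in dimension $m(d+1)$ and let the horizon grow.

(ii) The upper bound follows by passing to the limit. For the lower bound, concatenate independent copies of a given input $Z_0^n$, and shift time by an independent uniform phase $\Theta\in\{0,\dots,n\}$. The result is stationary and ergodic, and has the same average power. Over a horizon $n'$,
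$$I(\Theta;Y_T|T,Y_0^{T-1})\le\frac{\mathbb H(\Theta)}{n'+1}\to0 .$$
By Lemma 2.3, revealing $\Theta$ does not change the limiting average error. Hence $\mathsf e_0$ equals the function $\mathsf C$ of the original input.

(iii) By (10), choose $\delta_j\to0$ with $2^{-j}\Omega_m(\delta_j,1)/\delta_j\to\infty$. By (ii), choose a stationary input of power at most $m$ whose error falls by at least $\Omega_m(\delta_j,1)/2$ between $1$ and $1+\delta_j$. Select the $j$th input with probability $2^{-j}$, $j\ge1$. The index has finite entropy, so, as in (ii), the steady-state error of the mixture is the weighted sum of the individual errors. Hence $[\mathsf e_0(1)-\mathsf e_0(1+\delta_j)]/\delta_j\to\infty$. ∎

A jump in the steady-state smoothing error of a stationary input therefore requires infinite lookahead.

### B. Prediction Limits

**Proposition 4.2.** Assume (A1).

(i) If $|Z_i|\le a$ for all $i$, then for $0<s<s'$,
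$$0\le\mathsf P(s)-\mathsf P(s')\le\Big(a^2+\frac1s\Big)\int_s^{s'}[\mathsf C(s)-\mathsf N(t)]\,dt.\tag{13}$$

(ii) For every $\delta>0$ and $0<\rho<\infty$, the supremum of $s[\mathsf P(s)-\mathsf P((1+\delta)s)]$ over all horizons and all inputs with $s\mathsf S\le m\rho$ equals $m\rho$.

**Proof.** Part (i) follows from Proposition 2.4 and Lemma 2.3.

For (ii), take $s=1$. The upper bound follows from $\mathsf P\le\mathsf S$. For the lower bound, fix a small $\eta>0$ and let $Q$ be Bernoulli with parameter $\beta$. When $Q=0$, let $Z=\pm\sqrt\eta\,e_1$ and let $G$ be constant. When $Q=1$, let $G=Z=\pm\sqrt{(m\rho-2\eta)/\beta}\,e_1$. The signs are equiprobable.

The right side of (7) minus its left side is at least $(1-\beta)c-\beta\log2$, where $c>0$ depends only on $\eta$ and $\delta$. Thus (7) holds for small $\beta$. The power is below $m\rho$, and
$$\mathrm{mmse}(Z|Q)-\mathrm{mmse}(Z|Q,G)=m\rho-2\eta .$$
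Apply Theorem 2.5 and let $\eta\to0$. ∎

Letting $s'\downarrow s$ in (13) gives $-\mathsf P'\le(a^2+1/s)(\mathsf C-\mathsf N)$. This is a discrete-time counterpart of the identity $-\mathsf C'=(\mathsf C-\mathsf N)/s$, which follows in continuous time from [3, Theorem 8]. Without an amplitude bound, almost all of the signal power can become predictable across an arbitrarily short range of SNRs.

## V. Conclusion and Discussion

Of the three time-averaged errors of a discrete-time Gaussian channel of fixed dimension without feedback, only the causal MMSE is continuous in the SNR uniformly over horizons and power-limited inputs. Its modulus is given by (10). The upper bound comes from the monotonicity of total information, and Theorem 2.5 shows that this constraint can be exhausted.

Several questions remain. Our extremal inputs have growing amplitude and memory, so (10) need not be sharp for a fixed alphabet or for smooth plants of fixed state dimension. We have not characterized the region at three or more SNRs. It would also be useful to identify classes of nonlinear controllers that retain continuity.

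## Appendix A: Proof of Lemma 2.2(i)

We express the MMSE gain as a derivative of an entire function and bound that derivative by a Bernstein-type argument. The iterated logarithm has the same origin as the logarithm in Markov–Bernstein inequalities for the weight $e^{-|x|}$ [15].

Suppose the claim fails. Then there are $\eta>0$ and triples with $I(G;Y|Q)\le\epsilon\to0$ whose MMSE gains $R$ satisfy $R\ge(1+\eta)\,2\epsilon\tau^2$. Here
$$L=\log\frac1\epsilon,\qquad b=\sqrt{L/2},\qquad\tau=\frac{2b}{\pi}\log L,\qquad K=8\sqrt L .$$
Note that $2\epsilon\tau^2=4\pi^{-2}\Lambda(\epsilon)$ and $K=o(\tau)$.

*Step 1: change of measure.* Given $Q$, draw a copy $G'$ of $G$ independently of $(G,Z,V)$. Put $H=(Q,G)$ and $H'=(Q,G')$. Let $\nu$ and $\nu'$ be the laws of $(Y,H)$ and $(Y,H')$. Then $D(\nu\|\nu')\le\epsilon$. We claim that every bounded scalar or vector function $u$ satisfies
$$|(\nu-\nu')u|\le\sqrt{2\epsilon}\,\|u\|_{L^2(\nu)}+2\epsilon\|u\|_\infty.\tag{14}$$

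Put $\bar\nu=(\nu+2\nu')/3$. The standard inequality $x\log x-x+1\ge3(x-1)^2/(2x+4)$ and Cauchy–Schwarz give
$$|(\nu-\nu')u|\le\sqrt{2\epsilon}\,\|u\|_{L^2(\bar\nu)} .$$
Applying this to $|u|^2$ gives
$$\|u\|_{L^2(\bar\nu)}^2\le\|u\|_{L^2(\nu)}^2+\sqrt{2\epsilon}\,\|u\|_\infty\|u\|_{L^2(\bar\nu)} .$$
Thus $\|u\|_{L^2(\bar\nu)}\le\|u\|_{L^2(\nu)}+\sqrt{2\epsilon}\|u\|_\infty$, which proves (14).

*Step 2: the gain as a derivative.* Let $\hat V=\mathbb E[V|Y,Q]$ and $\psi(Y,H)=\mathbb E[V|Y,H]-\hat V$. Since $Z=Y-V$, we have $R=\mathbb E|\psi|^2$.

By Jensen and Cauchy–Schwarz, the expectations of $e^{|V|^2/4}$, $e^{|\hat V|^2/4}$ and $e^{|\psi|^2/16}$ are at most $2^{m/2}$. Each of $|V|$, $|\hat V|$ and $|\psi|$ therefore has bounded moments and exceeds $K$ with probability $O(\epsilon^4)$. Define
$$\phi=\psi\,\mathbf 1\{|\psi|\le K\},\qquad r=\mathbb E|\phi(Y,H)|^2,\qquad\sigma=\sqrt{2\epsilon r}+2\epsilon K .$$
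Then $r=R-O(\epsilon^2)$. For small $\epsilon$ we have $r\ge\epsilon\tau^2\ge\epsilon K^2$, and $\sigma\sim\sqrt{2\epsilon r}$.

For $z\in\mathbb C^m$, with the bilinear dot product, put
$$F(z)=\mathbb E\big[(\phi(Y,H)-\phi(Y,H'))\,e^{z\cdot V-z\cdot z/2}\big].$$
This is an entire vector function, and
$$|F(z)|\le2Ke^{|\operatorname{Im}z|^2/2}.\tag{15}$$
For real $x$, a Gaussian change of variables gives $F(x)=(\nu-\nu')\phi(\cdot+x,\cdot)$.

Since $\mathbb E[V|Y,H']=\hat V$,
$$\operatorname{div}F(0)=r+(\nu-\nu')(\phi\cdot\hat V).$$
Truncate $\hat V$ at $K$ and apply (14). The last term is then at most $K\sigma+O(K\epsilon^2)$ in absolute value. Hence
$$r=\operatorname{div}F(0)+o(\tau\sigma).\tag{16}$$

*Step 3: growth of $F$.* For $q>1$, Hölder's inequality and $|\phi|\le K$ give
$$\mathbb E|\phi(Y+x,H)|^2=\mathbb E\big[|\phi(Y,H)|^2e^{x\cdot V-|x|^2/2}\big]\le r\,(K^2/r)^{1/q}e^{(q-1)|x|^2/2}.$$
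For $x\ne0$, use $K^2/r\le e^L$ and $q=1+\sqrt{2L}/|x|$. The right side is then at most $re^{2b|x|}$. By (14),
$$|F(x)|\le\sigma e^{b|x|},\qquad x\in\mathbb R^m.\tag{17}$$

Fix $x\in\mathbb R^m$ and a real unit vector $e$. The function
$$U(\zeta)=\log\frac{|F(x+\zeta e)|}{\sigma}-b|x|$$
is subharmonic. Consider the upper half-disc of radius $\sqrt L$. On its diameter, (17) gives $U(t)\le b|t|$. On its semicircle, (15) and $\sigma\ge2\epsilon K$ give $U\le2L$. The maximum principle yields
$$U(\zeta)\le\frac{2b}\pi\operatorname{Im}\Big[\zeta\log\frac{\mathrm i\sqrt L}{\zeta}\Big]+\frac{4L}{\pi}\arg\frac{\sqrt L+\zeta}{\sqrt L-\zeta}.$$
Indeed, the first harmonic term equals $b|t|$ on the diameter and is nonnegative on the semicircle. The second equals $0$ on the diameter and $2L$ on the semicircle.

At $\zeta=\mathrm iw/\tau$ with $w>0$, this gives
$$U(\mathrm iw/\tau)\le\frac{w}{\log L}\Big[\log\frac{\tau\sqrt L}{w}+4\sqrt2\Big]=w+o(1),$$
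uniformly for bounded $w$. Since $b/\tau\to0$, the functions $f_\epsilon(z)=F(z/\tau)/\sigma$ satisfy $|f_\epsilon(z)|\le e^{|\operatorname{Im}z|+o(1)}$ locally uniformly.

By Montel's theorem, a subsequence converges locally uniformly to an entire $f$ with $|f(z)|\le e^{|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem [16, Theorem 7.3.1], the Fourier transform of such a function is supported in the closed unit ball.

*Step 4: a multiplier bound.* Let $\mu:\mathbb R^m\to\mathbb R^m$ be continuous with compact support, and write $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}\mu(x)\,dx$. We claim that
$$\Big|\int f\cdot\mu\,dx\Big|\le\sup_\xi|\hat\mu(\xi)|.\tag{18}$$
Put $u(y,h)=\int\phi(y+x/\tau,h)\cdot\mu(x)\,dx$. Then $(\nu-\nu')u=\sigma\int f_\epsilon\cdot\mu\,dx$ and $\|u\|_\infty=O(K)$.

Let $p(y|h)$ be the density of $Y$ given $H$, and put $\Xi=\phi\sqrt p$. Its norm in $L^2(dy\,P_H(dh))$ is $\sqrt r$. The function $\sqrt{p(y|h)}$ is the $L^2(P_{Z|H=h})$ norm of the square root of the Gaussian kernel. The reverse triangle inequality therefore gives, for $z=x/\tau$,
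$$\big\|\phi(\cdot+z,\cdot)\sqrt p-\Xi(\cdot+z,\cdot)\big\|^2\le\mathbb E\Big[|\phi(Y,H)|^2\big(e^{z\cdot V/2-|z|^2/4}-1\big)^2\Big].$$
This is $o(r)$, uniformly for $x$ in the support of $\mu$. On $\{|V|\le K\}$ the last factor tends to zero uniformly, and the complement contributes $O(K^2\epsilon^2)$.

Minkowski's inequality and Plancherel's theorem in $y$ now give
$$\|u\|_{L^2(\nu)}\le\big(\sup|\hat\mu|+o(1)\big)\sqrt r .$$
Together with (14), this proves (18). Since $f$ is bounded on $\mathbb R^m$, (18) extends to all $\mu\in L^1$.

*Step 5: conclusion.* Given $\theta>0$, choose a real even Schwartz function $k$ such that $0\le\hat k\le1$, $\hat k=1$ near the closed unit ball, and $\hat k=0$ outside radius $1+\theta$. Then $f=f*k$. Taking $\mu=\nabla k$ in (18) gives
$$|\operatorname{div}f(0)|\le\sup_\xi|\xi|\,\hat k(\xi)\le1+\theta .$$
Since $\theta$ is arbitrary, $|\operatorname{div}F(0)|\le(1+o(1))\tau\sigma$ along the subsequence. By (16), $r\le(1+o(1))\tau\sqrt{2\epsilon r}$. Thus $R\le(1+o(1))\,2\epsilon\tau^2$, a contradiction. ∎

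## Appendix B: Proof of Lemma 2.2(ii)

It suffices to treat $m=1$, because the other coordinates can be set to zero. The input has two distant atoms and a faint cluster between them. The side information is carried by the cluster.

*Step 1: construction.* With $L=\log(1/\epsilon)$, put
$$B^2=2(1-\kappa)L,\qquad k=\Big\lfloor\frac{B^2}{\log B}\Big\rfloor,\qquad h=\frac\kappa k,$$
and, for $j=1,\dots,k$,
$$\alpha_j=\frac{1-3\kappa}{\pi j},\qquad\vartheta_j=\arctan\frac{\alpha_j}h .$$

Define a pair $(Z,\Theta)\in\mathbb R\times\mathbb C$ by the following weights.

- Each of the two outcomes $(\pm B,0)$ has weight $1/2$.
- For $\xi\in\{\pm1\}^k$, put $S=h\sum_j\xi_j$. The outcome $(BS,e^{\mathrm i\sum_j\vartheta_j\xi_j})$ has weight $2^{-k}e^{B^2(S^2-1)/2}$.

Normalize by the total weight $\Sigma\in[1,2]$. Then $|Z|\le B$. Draw $G\in\{\pm1,\pm\mathrm i\}$ with
$$\mathbb P(G=u\,|\,Z,\Theta)=\tfrac14\big(1+\operatorname{Re}(u\Theta)\big).$$

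Let $\gamma$ be the standard Gaussian density, and define
$$D(t)=\cosh t+\cosh^k(ht),\qquad A=\prod_{j=1}^k\big(1+\alpha_j^2/h^2\big)^{1/2},$$
$$g(t)=\prod_{j=1}^k\Big(\cosh ht+\mathrm i\,\alpha_j\frac{\sinh ht}h\Big).$$
Use $\gamma(y-z)=\gamma(y)e^{zy-z^2/2}$ and sum over $\xi$. The density of $Y$ is $\Sigma^{-1}e^{-B^2/2}\gamma(y)D(By)$, and
$$w(y):=\mathbb E[\Theta|Y=y]=\frac{g(By)}{A\,D(By)}.$$

*Step 2: size estimates.* Euler's product gives
$$\prod_{j\ge1}\Big(1+\frac{t^2}{\pi^2j^2}\Big)=\frac{\sinh t}t\le e^{|t|}.$$
Together with $|\tanh ht|\le h|t|$ and $\cosh^k(ht)\le e^{\kappa|t|}$, this yields
$$1\le|g(t)|^2\le e^{(1-\kappa)|t|},\qquad\tfrac12e^{|t|}\le D(t)\le2e^{|t|},\qquad A^2\le e^{k/\kappa}=e^{o(L)}.\tag{19}$$
Also $A\ge\alpha_1/h\to\infty$, so $\sup|w|\le2/A\to0$.

Put
$$J=\mathbb E|w(Y)|^2=\frac{e^{-B^2/2}}{\Sigma A^2B}\int\gamma(t/B)\frac{|g(t)|^2}{D(t)}\,dt.\tag{20}$$
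By (19), the integrand is at most $2e^{-\kappa|t|}$, and it is bounded below by a positive constant on $[-1,1]$. Hence $J=\epsilon^{1-\kappa+o(1)}$. The probability measures proportional to this integrand form a tight family as $\epsilon\to0$.

*Step 3: information and MMSE gain.* We have
$$\mathbb P(G=u|Y=y)=\tfrac14\big(1+\operatorname{Re}(uw(y))\big),$$
and $\sum_u(\operatorname{Re}uz)^2=2|z|^2$ for every complex $z$. Comparing with the uniform law and expanding to second order gives
$$I(G;Y)\le\mathbb E\,D(P_{G|Y}\|\mathrm{Unif})=(1+o(1))\,J/4.\tag{21}$$

Differentiating the Gaussian kernel gives
$$\mathbb E[Z|Y=y,G=u]-\mathbb E[Z|Y=y]=\partial_y\log\mathbb P(G=u|Y=y).$$
The MMSE gain is therefore
$$R=\mathbb E\sum_u\frac{(\operatorname{Re}uw'(Y))^2}{4(1+\operatorname{Re}uw(Y))}=(1+o(1))\,\tfrac12\,\mathbb E|w'(Y)|^2.\tag{22}$$

A continuous argument of $g$ is $\theta(t)=\sum_j\arctan(\alpha_j\tanh(ht)/h)$. Locally uniformly in $t$,
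$$\theta'(t)\ge\operatorname{sech}^2(ht)\sum_{j=1}^k\frac{\alpha_j}{1+\alpha_j^2t^2}=(1+o(1))\,\frac{1-3\kappa}\pi\log L,$$
because $\log k\sim\log L$. Moreover, $|w'(y)|\ge B\,\theta'(By)\,|w(y)|$. The tightness in Step 2 and (22) now give
$$R\ge(1-o(1))\,\frac J2\Big(\frac{1-3\kappa}\pi\,B\log L\Big)^2.\tag{23}$$

*Step 4: choice of $\beta$.* Put $\beta=4(1-\kappa)\epsilon/J=\epsilon^{\kappa+o(1)}$. Then $\beta(1+B^2)\to0$, and (21) gives $\beta I(G;Y)\le\epsilon$ for small $\epsilon$. By (23),
$$\beta R\ge(1-o(1))(1-\kappa)^2(1-3\kappa)^2\,\frac4{\pi^2}\,\epsilon L(\log L)^2 .$$
For small $\epsilon$, this is at least $(1-3\kappa)^4\,4\pi^{-2}\Lambda(\epsilon)$. ∎
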